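# The optimal dimension exponent for learning Gaussian mixtures with few covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of learning a mixture of $k$ Gaussians in $\mathbb R^d$ whose weights are at least $w$ and whose covariance matrices take at most $r$ distinct, unknown values. For general mixtures the best known running time is $d^{O(k)}$. The exponent can be made polylogarithmic in $1/w$ for well-separated components with a common covariance, but no improvement was known for $r\ge2$ and arbitrary means. We give an algorithm with running time $f(k,w,\varepsilon)\,d^{O(\min\{k,\,r\log(3/w)\})}$ that needs no assumption on separation or conditioning. We also prove a matching statistical query lower bound whenever $w\le(2r)^{-C}$. For equal weights and $r\le k^c$, the optimal exponent is therefore $\Theta(r\log k)$. Both bounds come from determining how many moments such a mixture can share with a single Gaussian.

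**Keywords:** Gaussian mixtures · Moment matching · Statistical queries · Equal-weight quadrature

## 1 Introduction

Learning a mixture of Gaussians is a basic task in high-dimensional statistics. For a fixed number $k$ of components it can be solved in polynomial time (Belkin and Sinha, 2010; Moitra and Valiant, 2010), and the best known dependence on the dimension is $d^{O(k)}$ (Bakshi et al., 2022). This exponent is optimal for statistical query algorithms (Diakonikolas, Kane and Stewart, 2017). The hard instances, known as parallel pancakes, contain components of exponentially small weight.

This raises the question of what happens when every weight is at least $w=1/\mathrm{poly}(k)$ (Buhai and Steurer, 2023; Anderson et al., 2024; Diakonikolas et al., 2025). Anderson et al. cluster well-separated mixtures with a *common* unknown covariance in time $f(w)\,d^{O(\log^2(1/w))}$, and Diakonikolas et al. (2025) prove a lower bound of $d^{\Omega(\log k)}$ for equal weights. The algorithm relies on the fact that a common covariance can be deconvolved, leaving a positive discrete measure. With two covariances this step is unavailable, and to our knowledge the best known exponent for arbitrary means has remained $O(k)$.

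In this paper we determine how the exponent depends on the number $r$ of distinct covariances.

**Informal result.** *Each distinct covariance adds $\Theta(\log(1/w))$ to the dimension exponent, until the exponent reaches $\Theta(k)$. The upper bound holds for all parameters. The lower bound holds for statistical query algorithms once $1/w$ exceeds a fixed power of $2r$.*

In particular, for weights $1/\mathrm{poly}(k)$ and any bounded number of covariances, the exponent drops from $O(k)$ to $O(\log k)$.

The heart of the matter is one-dimensional. We regard a Gaussian as a point in space-time, with its mean as position and one minus its variance as time. Stopping a Brownian motion then expresses $N(0,1)$ as a mixture of Gaussians, and having $r$ variances corresponds to stopping at only $r$ times. Between two such times the motion develops Gaussian tails. We show that reproducing these tails up to the $t$-th moment requires weights of size $e^{-\Omega(t/r)}$, and that weights of size $t^{-O(1)}e^{-O(t/r)}$ suffice.

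**Outline.** Section 2 states the problem and the main theorem. Section 3 bounds the number of moments that can be matched. Section 4 constructs mixtures attaining this bound and derives the lower bound. Section 5 gives the algorithm. Sections 6 and 7 discuss related work and limitations, and the appendices contain the two analytic proofs.

## 2 Gaussian mixtures and heat polynomials

Throughout, $c$ and $C$ denote positive absolute constants. For $1\le r\le k\le1/w$, let $\mathcal G_d(k,r,w)$ be the set of mixtures $P=\sum_jw_jN(\mu_j,\Sigma_j)$ on $\mathbb R^d$ with at most $k$ components, weights $w_j\ge w$, and positive definite covariances taking at most $r$ distinct values. We write
$$\tau=\min\{k,\ r\log(3/w)\}.$$

**Problem 1** (Density estimation). Given access to $P\in\mathcal G_d(k,r,w)$, output with probability at least $2/3$ a distribution within total variation distance $\varepsilon$ of $P$.

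Running times count real arithmetic and linear-algebra operations. A *statistical query (SQ) algorithm* receives no samples. Instead, it chooses functions $q:\mathbb R^d\to[-1,1]$ and receives $\mathbb E_Pq$ up to an additive tolerance.

**Theorem 1** (The dimension exponent).

1. *Problem 1 can be solved with $f(k,w,\varepsilon)\,d^{O(\tau)}$ samples and time, for a computable function $f$. The output is a mixture of at most $k$ Gaussians. The guarantee persists if the samples come from any distribution within total variation distance $\eta(k,w,\varepsilon)>0$ of $P$.*
2. *Let $k\ge C$ and $w\le(2r)^{-C}$, and let $d$ be sufficiently large in terms of $k$. Every SQ algorithm solving Problem 1 with $\varepsilon=1/4$ makes $2^{d^{\Omega(1)}}$ queries or a query of tolerance $d^{-\Omega(\tau)}$. For $w=1/k$ this holds on mixtures of exactly $k$ equally weighted components.*

**Preliminaries on Hermite polynomials.** Let $\mathrm{He}_n$ be defined by $e^{xz-z^2/2}=\sum_n\mathrm{He}_n(x)z^n/n!$. Let $Z\sim N(0,1)$, with density $\varphi$. A distribution on $\mathbb R$ *matches $t$ moments* if its first $t$ moments are those of $Z$. Equivalently, it integrates $\mathrm{He}_1,\dots,\mathrm{He}_t$ to zero. Univariate components are allowed to have variance zero. The generating function gives
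$$\mathbb E\,\mathrm{He}_n\big(\lambda u+\sqrt{1-\lambda^2}\,Z\big)=\lambda^n\mathrm{He}_n(u),\qquad 0\le\lambda\le1.\tag{1}$$
Thus the expectation of a polynomial of degree at most $t$ under $N(\lambda u,1-\lambda^2)$ is a *heat polynomial*
$$G(u,\lambda)=\sum_{n=0}^t\alpha_n\lambda^n\mathrm{He}_n(u),\tag{2}$$
and its expectation under $N(0,1)$ is $\alpha_0$.

## 3 Few variances force a moment mismatch

**Theorem 2.** *Consider a univariate Gaussian mixture with at most $k$ components, weights at least $w$, and at most $r$ distinct variances. If it matches $t\ge C\tau$ moments, then every component equals $N(0,1)$.*

*Proof.* Two nondegenerate mixtures of at most $k$ Gaussians that share $4k-2$ moments have the same mixing measure (Moitra and Valiant, 2010). After convolving both distributions with $N(0,1)$, this covers the case $t\ge Ck$. The case $t\ge Cr\log(3/w)$ is proved in Appendix A. ∎

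**Remark 1** (Idea of the proof). We split the components at a gap of length about $1/r$ between their variances. Moment matching gives two expressions for the generating function of one group, one in terms of each group. The first decays where $\operatorname{Re}z^2>0$ and the second where $\operatorname{Re}z^2<0$. Positivity of the weights gives a lower bound on the real axis, and subharmonicity makes these bounds incompatible for large $t$. The main work is to control the diagonals $\operatorname{Re}z^2=0$ without losing a factor that depends on $r$.

## 4 Matching moments by moving equally weighted particles

Fix integers $t\ge r\ge1$ and put $K=2te^{t/r}$. Let $\mathcal V$ be the space of heat polynomials (2) with $\alpha_0=0$. We seek components over which every $G\in\mathcal V$ averages to zero. The following proposition provides $r$ segments on which to place them.

**Proposition 3.** *There are $r$ levels $\lambda_l\in(0,1]$, nondegenerate compact intervals $I_l$, and a probability vector $(\pi_l)$ giving mass at least $0.97$ to the level $\lambda=1$, with the following property. Write $G_l=G(\cdot,\lambda_l)$ and $|G|_\infty=\max_l\max_{I_l}|G_l|$. Then, for some $\beta\in[K^{-C},1]$,*
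$$\sum_l\pi_l\max_{I_l}G_l\ \ge\ \beta\,|G|_\infty\qquad\text{for all }G\in\mathcal V.\tag{3}$$

*Proof.* See Appendix B. ∎

**Theorem 4.** *There is a univariate Gaussian mixture with at most $r$ distinct variances that matches $t$ moments and gives weight at least $0.9$ to components of variance zero. It can be chosen to have either*

*(a) exactly $k$ components of weight $1/k$, for any prescribed $k\ge K^C$; or*

*(b) at most $2t+4$ components, each of weight at least $K^{-C}$.*

*Proof.* (a) Let $k\ge100rt/\beta$. Choose integers $k_l\ge0$ with sum $k$ and $|k_l-k\pi_l|\le1$. For $G\in\mathcal V$, let $\nu_l^G$ be the probability measure on $I_l$ with density proportional to $e^{G_l}$. Place particles $u_{li}(G)$ at its quantiles of order $(i-\frac12)/k_l$, for $1\le i\le k_l$. These depend continuously on $G$, so
$$\Phi_G(G')=\frac1k\sum_{l,i}G'_l\big(u_{li}(G)\big)$$
defines a continuous map $G\mapsto\Phi_G$ from $\mathcal V$ to its dual.

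The polynomial $G_l$ has total variation at most $2t|G|_\infty$ on $I_l$. Comparing each particle with its quantile cell gives
$$\sum_iG_l(u_{li})\ge k_l\int G_l\,d\nu_l^G-2t|G|_\infty.$$
For $|G|_\infty\ge1$, Markov's inequality for polynomials shows that $G_l\ge\max_{I_l}G_l-1$ on a fraction at least $1/(2t^2|G|_\infty)$ of $I_l$. Since relative entropy is nonnegative,
$$\int G_l\,d\nu_l^G\ \ge\ \log\Big(\frac1{|I_l|}\int_{I_l}e^{G_l}\Big)\ \ge\ \max_{I_l}G_l-\log\big(2et^2|G|_\infty\big).$$
Together with (3), this yields
$$\Phi_G(G)\ge(\beta-3rt/k)\,|G|_\infty-\log\big(2et^2|G|_\infty\big).$$
The right-hand side is positive on every sufficiently large sphere in $\mathcal V$. By Brouwer's theorem, $\Phi_G=0$ for some $G$. By (1), the uniform mixture of the Gaussians $N(\lambda_lu_{li}(G),1-\lambda_l^2)$ matches $t$ moments. The level $\lambda=1$ has weight at least $0.97-1/k\ge0.9$.

(b) Start from (a) with $k=\lceil100rt/\beta\rceil$. On the set of components, consider the span of $\mathcal V$, the constants and the indicator of $\{\lambda=1\}$. Its dimension is $n\le t+2$. Choose $n$ components maximising the absolute value of the evaluation determinant. By Cramer's rule, their Lagrange functions are bounded by one.

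Reserve weight $1/(2k)$ on each of these components. By Carathéodory's theorem, the remaining measure can be replaced by a positive measure on at most $n$ components with the same integrals. Delete those of its atoms that have weight below $1/(4nk)$, and redistribute them over the reserved components using the Lagrange functions. All integrals are preserved, and each reserved weight changes by at most $1/(4k)$. At most $2n$ components remain, each of weight at least $1/(4nk)$. ∎

To pass to high dimensions, we use Theorem 1.5 of Diakonikolas et al. (2023), in the form stated by Diakonikolas et al. (2025).

**Hidden direction bound.** *Let $A$ match $t$ moments, and let $d\ge(t\log d)^2$ be sufficiently large. For a unit vector $v$, let $P_{A,v}$ be the product of $A$ along $v$ and the standard Gaussian on $v^\perp$. An SQ algorithm distinguishing $N(0,I)$ from $P_{A,v}$, with $v$ unknown, needs $2^{d^{\Omega(1)}}$ queries or a query of tolerance at most $d^{-t/16}$.*

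*Proof of Theorem 1, part 2.* Apply Theorem 4 with $t=\lfloor c\tau\rfloor$ and $\min\{r,t\}$ variances. Then $K\le2e\,r\log(3/w)\,(3/w)^c$. Choose $c$ small, and then choose the constant in the hypothesis of Theorem 1 large. This ensures $t\ge1$ and $2t+4\le k$, and makes the quantity $K^C$ of Theorem 4 at most $1/w$. Use (a) if $w=1/k$, and (b) otherwise.

Let $X$ be drawn from this mixture, and let $A$ be the law of $\sqrt{1-\delta^2}X+\delta Z$. Then $A$ matches $t$ moments and $P_{A,v}\in\mathcal G_d(k,r,w)$. The atoms of $X$ have mass at least $0.9$, so $d_{\rm TV}(P_{A,v},N(0,I))\ge0.8$ for small $\delta>0$.

Given a learner's output $\widehat P$, choose a set $E$ maximising $\widehat P(E)-N(0,I)(E)$. If $\widehat P$ is within $1/4$ of $P_{A,v}$, then $P_{A,v}(E)-N(0,I)(E)\ge0.3$. One further query therefore solves the testing problem, and the hidden direction bound applies. ∎

## 5 From moment mismatch to an algorithm

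We use four known procedures. Each uses polynomially many samples and operations, and succeeds with any prescribed constant probability. In each, $Q$ denotes the distribution that is sampled.

* **Robust mean estimation** (Diakonikolas et al., 2017). If $d_{\rm TV}(Q,D)\le\eta\le c$ and $D$ has covariance at most $\sigma^2I$, the mean of $D$ can be found to error $O(\sigma\sqrt\eta)$.
* **List decoding** (Charikar et al., 2017). If $Q\ge\alpha D$ and $D$ has covariance at most $\sigma^2I$, one can find $\mathrm{poly}(1/\alpha)$ vectors, one of which is within $\sigma\,\mathrm{poly}(1/\alpha)$ of the mean of $D$. By passing to the measure $\min(Q,\alpha D)$, it suffices that $Q$ be within $\alpha/2$ of a distribution dominating $\alpha D$.
* **Robust whitening** (Kothari et al., 2018). If $Q$ is within $\eta_0(w)$ of a Gaussian mixture $P$ with weights at least $w$, one can find affine coordinates in which $P$ has mean of norm at most $1$ and covariance between $I/2$ and $2I$. Their hypothesis of certifiable subgaussianity holds because, after centring $P$, the polynomial $\frac3w(\mathbb E\langle x,v\rangle^2)^2-\mathbb E\langle x,v\rangle^4$ is a sum of squares in $v$.
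* **Hypothesis selection** (Daskalakis and Kamath, 2014). From a list of Gaussian mixtures containing one within $\alpha$ of $Q$, one can select a mixture within $O(\alpha)$ of $Q$.

In this section, *constant* means depending only on $(k,w,\varepsilon)$ and on previously fixed constants. Fix an integer $t=O(\tau)$, with $t\ge4$, for which Theorem 2 applies. Write $A_j=\Sigma_j+\mu_j\mu_j^\top-I$.

**Proposition 5** (Bounded parameters). *Let $B,\delta_0>0$ be constants. There is a constant $\eta>0$ with the following property. Suppose $P\in\mathcal G_d(k,r,w)$ satisfies $|\mu_j|,\|A_j\|_F\le B$ for all $j$, and $d_{\rm TV}(Q,P)\le\eta$. Then in time $\mathrm{const}\cdot d^{O(t)}$ one can produce a list of constant size which, with any prescribed constant probability, has an entry approximating all weights, means and covariances to within $\delta_0$, in Euclidean and Frobenius norm.*

*Proof.* *Step 1: Hermite tensors.* Let $T_n$ be the mean under $P$ of the order-$n$ Hermite tensor, so that
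$$\sum_n\frac{\langle T_n,z^{\otimes n}\rangle}{n!}=\sum_jw_j\exp\Big(\mu_j\cdot z+\tfrac12z^\top(\Sigma_j-I)z\Big).$$
This shows that $\|T_n\|_F$ is bounded by a constant for $n\le2t$. For a polynomial $p$ of degree at most $t$, Hermite expansion and hypercontractivity give
$$\mathbb E_Pp^2\le\Big(\sum_{n\le2t}\frac{\|T_n\|_F^2}{n!}\Big)^{1/2}\,3^t\,\mathbb E_{N(0,I)}p^2.$$
Hence the Hermite tensors of order at most $t$ have covariance bounded by a constant. For any constant $\zeta>0$ and small enough $\eta$, robust mean estimation returns symmetric tensors with $\|\widehat T_n-T_n\|_F\le\zeta$ for $1\le n\le t$.

*Step 2: means.* Flatten each $\widehat T_n$ to a $d\times d^{n-1}$ matrix. Let $U$ be the span of all left singular vectors with singular value at least $\zeta$, and let $\Pi$ be the projection onto $U$. The dimension of $U$ is constant. For a unit vector $z\perp U$ we have $\|T_n(z,\cdot)\|_F\le2\zeta$, and so $|\mathbb E_P\mathrm{He}_n(z\cdot x)|\le2\zeta$ for $1\le n\le t$.

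The parameters of the marginal along $z$ lie in a compact set that does not depend on $d$. The constraints of weights at least $w$ and at most $r$ variances are closed. By Theorem 2 and compactness, for each $\delta\in(0,1)$ there is $\zeta\le\delta$ such that
$$|\mu_j\cdot z|\le\delta,\qquad|z^\top A_jz|\le\delta\qquad\text{for all }j\text{ and all unit }z\perp U.\tag{4}$$
A suitable $\zeta$ is computable by quantifier elimination over the reals. In particular, $\mathrm{dist}(\mu_j,U)\le\delta$.

*Step 3: covariances.* Implied constants in this step depend only on $B$ and $w$. We have
$$\langle T_4,z^{\otimes4}\rangle=\sum_jw_j\big[3(z^\top A_jz)^2-2(\mu_j\cdot z)^4\big].$$
By polarisation, for unit vectors $z\perp U$ and $y$,
$$2\zeta\ge T_4(z,z,y,y)=\sum_jw_j\big[(z^\top A_jz)(y^\top A_jy)+2(z^\top A_jy)^2-2(\mu_j\cdot z)^2(\mu_j\cdot y)^2\big].$$
With (4), this gives $|A_jz|=O(\sqrt\delta)$. Hence $\|A_j-\Pi A_j\Pi\|_{\rm op}=O(\sqrt\delta)$.

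View $\widehat T_4$ as an operator on symmetric matrices. Let $\mathcal W$ be spanned by its eigenvectors with eigenvalue at least $\zeta$ in modulus, together with the symmetric matrices supported on $U$. This space has constant dimension. If $M\perp\mathcal W$ is symmetric with $\|M\|_F=1$, then $\Pi M\Pi=0$ and
$$2\zeta\ge\langle T_4,M\otimes M\rangle=\sum_jw_j\big[\langle A_j,M\rangle^2+2\operatorname{tr}(A_jMA_jM)-2(\mu_j^\top M\mu_j)^2\big].$$
The last two terms vanish if $A_j$ and $\mu_j$ are replaced by $\Pi A_j\Pi$ and $\Pi\mu_j$, so they are $O(\sqrt\delta)$. Thus $\mathrm{dist}(A_j,\mathcal W)=O(\delta^{1/4})$. It remains to take $\delta$ small and to enumerate nets of the weight simplex and of the balls of radius $B$ in $U$ and $\mathcal W$. ∎

*Proof of Theorem 1, part 1.* We prove the following claim by induction on $k$. For every $\varepsilon$ there is a constant $\eta>0$ such that, if $d_{\rm TV}(Q,P)\le\eta$, we can produce in time $\mathrm{const}\cdot d^{O(t)}$ a list of constant size that contains, with probability $1-\varepsilon$, a mixture of at most $k$ Gaussians within $\varepsilon$ of $P$. Hypothesis selection then gives the theorem.

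Call a set $E$ a *$\xi$-split* if every component gives it mass at most $\xi$ or at least $1-\xi$, and both cases occur. Then $Q(\cdot\mid E)$ and $Q(\cdot\mid E^c)$ are within $O((\xi+\eta)/w)$ of two submixtures. Each submixture has fewer components, weights at least $w$, and at most $r$ covariances.

Fix $\xi$ small enough for the induction hypothesis to apply with accuracy $\varepsilon/10$. For $k=1$ take $\xi=1/10$; no split exists in that case. For each candidate set $E$, we recurse on both sides by rejection sampling, discarding $E$ if either side has empirical mass below $w/4$. We try all divisions of the number of components and combine the results over a grid of mixing proportions. It therefore suffices to list a constant number of sets and mixtures, among which there is a $\xi$-split or a mixture within $\varepsilon$ of $P$.

*Step 1: large Frobenius distances.* Apply robust whitening. The matrices $M_j=\Sigma_j+\mu_j\mu_j^\top$ then satisfy $M_j\preceq3I/w$, so $xx^\top$ has covariance at most $O(w^{-2})I$ under each component. List decoding gives symmetric matrices that include, for each $j$, some $\widehat M_j$ within a constant $B_0$ of $M_j$ in Frobenius norm.

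Suppose $\|M_i-M_{i'}\|_F\ge D$ for some pair, and let $Y$ be $\widehat M_i-\widehat M_{i'}$ normalised in Frobenius norm. The numbers $\langle Y,\widehat M_j\rangle$ have a gap of length at least $(D-2B_0)/k$. For a large constant $D$, Chebyshev's inequality shows that thresholding $x^\top Yx$ at the midpoint of this gap gives a $\xi$-split. We list the sets arising in this way from all quadruples of decoded matrices.

Otherwise, $xx^\top$ has covariance bounded by a constant under $P$. Robust mean estimation gives a symmetric $\widehat M$ with $\|\widehat M-\mathbb E_Pxx^\top\|_F\le1/4$, so that $I/4\preceq\widehat M\preceq4I$. After the change of variables $x\mapsto\widehat M^{-1/2}x$, the covariance of $P$ is at least $I/8$, and Proposition 5 applies with a constant $B$.

*Step 2: thin components.* Put $\xi_1=c\xi$ and $\sigma_0=\xi_1^{2k+2}/6$. Apply Proposition 5 with $\delta_0$ sufficiently small in terms of $\sigma_0$, $k$ and $\varepsilon$. If $\Sigma_j\succeq\sigma_0^2I$ for all $j$, then Pinsker's inequality shows that the resulting list contains a mixture within $\varepsilon$ of $P$.

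Otherwise, some $\Sigma_i$ has an eigenvalue below $\sigma_0^2$. Let $v$ be a bottom unit eigenvector of its estimate $\widehat\Sigma_i$, and let $\ell_j^2$ be the second moment of $v\cdot(x-\widehat\mu_i)$ under component $j$. Then $\ell_i\le2\sigma_0$, whereas $\max_j\ell_j\ge1/\sqrt8>1/3$.

One of the $k+1$ disjoint intervals $(\xi_1^{2p+2}/3,\ \xi_1^{2p}/3)$, $0\le p\le k$, contains no $\ell_j$. Put $h=\xi_1^{2p+1}/3$ and $E=\{|v\cdot(x-\widehat\mu_i)|\le h\}$. Components with $\ell_j\le\xi_1h$ give $E$ mass at least $1-\xi_1^2$. The others give it mass at most $Ch/\ell_j\le C\xi_1$, by Gaussian anticoncentration. Thus $E$ is a $\xi$-split. We list these sets for all list entries and all $i$ and $p$.

The constants are chosen in the order $\xi,D,B,\sigma_0,\delta_0,\eta$. The number of recursive calls is constant, which completes the induction. ∎

## 6 Related work

### 6.1 Algorithms and lower bounds

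Buhai and Steurer (2023) showed that polynomially large weights permit quasi-polynomial partial clustering under a common covariance. Anderson et al. (2024) obtained full clustering of well-separated mixtures of this kind, with sample exponent $O(\log(1/w))$ and time exponent $O(\log^2(1/w))$. They also treat centred mixtures. Theorem 1 concerns density estimation. Already for $r=1$, it has time exponent $O(\log(3/w))$ and assumes no separation.

For $r=1$, the logarithmic moment bound of Theorem 2 appears in Buhai and Steurer (2023) and Diakonikolas et al. (2025), and Theorem 4(a) is due to the latter. Cryptographic lower bounds for mixtures with unrestricted weights originate with Bruna et al. (2021).

The recursion in Section 5 follows the architecture of Moitra and Valiant (2010) and Bakshi et al. (2022). Robust estimation of Hermite tensors appears in Kane (2021) and Bakshi et al. (2022). Searching for directions along which all components look standard, and using the fourth tensor to control $A_jz$, are ideas of Anderson et al. (2024). The new input to the algorithm is Theorem 2.

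### 6.2 Designs and transport

The use of a fixed point theorem and a variation bound to obtain equal weights is due to Kane (2015). Realising an exponential tilt by moving equally weighted particles is the principle of homotopy methods in Bayesian inference (Reich, 2011; Nüsken, 2024). On an interval, the required transport is the quantile map. The representation of $N(0,1)$ in Appendix B is a discrete-time version of stopping Brownian motion at a space-time barrier (Root, 1969).

## 7 Discussion, limitations and open questions

We have shown that the dimension exponent for learning Gaussian mixtures with $r$ covariances and weights at least $w\le(2r)^{-C}$ is $\Theta(\min\{k,r\log(1/w)\})$, with the lower bound holding in the SQ model. The algorithm also applies to larger $w$, but we have not proved a matching lower bound in that range. The prefactor $f$ comes from exhaustive search and compactness, so the running time is not quasi-polynomial in $k$. Finally, our hard instances need not have pairwise separated components, and the exponent for clustering separated mixtures may be smaller.

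## A Proof of Theorem 2

Write the components as $N(\mu_j,1-s_j)$, $j\ge1$, and put $L=\log(3/w)$. Moment matching says that
$$F(z)=\sum_{j\ge1}w_je^{\mu_jz-s_jz^2/2}-1$$
vanishes to order $t+1$ at zero. If all $s_j=0$, the coefficient of $z^2$ gives $\sum_jw_j\mu_j^2=0$, and we are done. Otherwise, rescale $z$ so that $\max_j|s_j|=1$. We assume $t\ge CrL$ and derive a contradiction. Throughout, $z=x+iy$.

*Step 1: bounds on the parameters.* Let $R=\max_j|\mu_j|$ and $\rho=t/(10\max\{\sqrt t,R\})$. On $|z|=e\rho$ we have $|F|\le2e^{t/3}$. The Schwarz lemma therefore gives $|F|\le1$ on $|z|\le\rho$. All terms of the sum are positive for real $z$, so
$$|\mu_j|x-s_jx^2/2\le L,\qquad0\le x\le\rho.$$
If $R>\sqrt t$, the choice $x=\rho$ gives $t/10-t/200\le L$, which is false. Hence $\rho=\sqrt t/10$. Taking $x=\sqrt L$ gives $R\le2\sqrt L$. Taking $x=\rho$ gives $s_j>-1$, so $\max_js_j=1$.

*Step 2: choosing a gap.* Add the auxiliary point $(\mu_0,s_0)=(0,0)$. For $V>0$ and $s<1$, define
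$$m_V(s)=\max_{j:\,s_j>s}\big(\mu_j-V(s_j-s)\big).$$
This is nonincreasing in $V$. Let $\theta\le1/16$ be a small absolute constant, fixed in Step 5, and set
$$V_n=2^{-n}\theta\rho,\qquad W_n=100\cdot2^{-n/2}\theta\rho,\qquad0\le n\le N.$$
Here $N$ is determined by $\sqrt L\le V_N<2\sqrt L$. It exists when $C$ is large in terms of $\theta$.

The function $g_n(s)=m_{V_n}(s)-V_ns=\max_{s_j>s}(\mu_j-V_ns_j)$ is nonincreasing and takes values in $[-3V_n,3V_n]$. By the rising sun lemma, the set of $s$ for which $g_n(s')-g_n(s)>W_n(s-s')$ for some $s'<s$ has measure at most $6V_n/W_n$. These bounds sum to less than $1/4$. The points within $1/(4r)$ of some $s_j$, $j\ge1$, have measure at most $1/2$.

Fix $s\in(0,1)$ outside all these sets, and write $m_n=m_{V_n}(s)$ and $m_*=m_{\rho/8}(s)$. Then
$$\mu_j\le m_n+W_n|s_j-s|\qquad\text{for all }j\ge0\text{ and }n\le N.\tag{5}$$
For $s_j>s$ this follows from the definition of $m_n$. For $s_j<s$, use $\mu_j-V_ns_j\le g_n(s')$ for $s'<s_j$ and let $s'\uparrow s_j$. Moreover, $m_n\ge m_*$ for all $n$, and the distance from $s$ to the $s_j$ gives
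$$m_0-m_*\ge\frac{\rho/8-V_0}{4r}\ge\frac{\rho}{64r}.\tag{6}$$

*Step 3: two expressions for one function.* Define the entire function
$$H(z)=\sum_{s_j>s}w_je^{\mu_jz-(s_j-s)z^2/2}=e^{sz^2/2}\big(1+F(z)\big)-\sum_{j\ge1,\ s_j<s}w_je^{\mu_jz+(s-s_j)z^2/2}.$$
Use the first expression when $\operatorname{Re}z^2\ge0$ and the second otherwise. For $|z|\le\rho$ this gives
$$|H(z)|\le3\max_{j\ge0}\exp\Big(\mu_jx-\tfrac12|s_j-s|\,|\operatorname{Re}z^2|\Big).\tag{7}$$
The functions $h_n(z)=\log|H(z)|-m_nx$ are subharmonic. Let
$$S_n=\big\{z:\ x>0,\ \big|x-|y|\big|<2W_n\big\}.$$
If $x\ge0$ and $z\notin S_n$, then $|\operatorname{Re}z^2|\ge2W_nx$. By (5) and (7),
$$h_n\le\log3\le L\qquad\text{on }\{x\ge0,\ |z|\le\rho\}\setminus S_n.\tag{8}$$
Let $D_n$ be the closed right half-disc of radius $\rho_n=\rho(1-2^{-n/4}/2)$, and put $e_n=\max\{L,\sup_{D_n}h_n\}$. Note that $\rho_0=\rho/2$.

*Step 4: positivity on the real axis.* At the real point $2V_n\le\rho/8$, the first expression for $H$ gives $h_n(2V_n)\ge\log w\ge-L$.

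On the arc $|z|=\rho/2$, $|\arg z|\le\pi/6$, we have $\operatorname{Re}z^2\ge\rho x/4$ and $x\ge\rho/4$. The first expression gives $|H|\le e^{m_*x}$ there, so $h_n\le-(m_n-m_*)\rho/4$. The harmonic measure of this arc in $D_0$, seen from $2V_n$, is at least $cV_n/\rho$. On the rest of the boundary of $D_0$ we have $h_n\le e_n$.

Therefore $-L\le e_n-cV_n(m_n-m_*)$. Since $e_n\ge L$, we obtain
$$m_n-m_*\le C_1e_n/V_n,\tag{9}$$
where $C_1$ does not depend on $\theta$.

*Step 5: controlling the diagonals.* Let $n<N$. By (9), on $D_{n+1}$ we have
$$h_n=h_{n+1}+(m_{n+1}-m_n)x\le\big(1+C_12^{n+1}/\theta\big)e_{n+1}.$$
The set $S_n$ lies in the union of two strips of width $3W_n$. Hence at least half of every circle of radius $100W_n$ lies outside $S_n$. By the strong Markov property, a planar Brownian motion started in $S_n\cap D_n$ reaches $|z|=\rho_{n+1}$ before leaving $S_n$ with probability at most
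$$\omega_n=2^{\,1-(\rho_{n+1}-\rho_n)/(100W_n)}\le2\exp\big(-c\,2^{n/4}/\theta\big).$$
Subharmonicity in $S_n\cap D_{n+1}$, together with (8), gives
$$e_n\le L+\omega_n\big(1+C_12^{n+1}/\theta\big)e_{n+1}.$$
Fix $\theta$ so small that the coefficient of $e_{n+1}$ is at most $1/2$ for every $n\ge0$. Then $e_0\le2L+2^{-N}e_N$.

By (7) and $m_N\ge-R-V_N$, we have $e_N\le L+5\rho V_N$. Since $2^{-N}\rho=V_N/\theta$ and $V_N^2<4L$, it follows that $e_0\le(3+20/\theta)L$.

Finally, (6) and (9) give $\rho/(64r)\le C_1e_0/(\theta\rho)$. Thus $t=100\rho^2=O(rL)$, with an implied constant independent of $C$. This is a contradiction for large $C$. ∎

## B Proof of Proposition 3

*Step 1: the levels.* Let $l_0\ge2$ be an absolute constant, put $J=r+l_0-1$, and set
$$\lambda_l=\sin\frac{\pi l}{2J},\qquad l_0\le l\le J.$$
Let $a_{l_0}=0$, $a_l=\lambda_{l-1}/\lambda_l$ for $l>l_0$, and $b_l=\sqrt{1-a_l^2}$. The identity $\lambda_l^2-\lambda_{l-1}^2=\sin\frac\pi{2J}\sin\frac{\pi(2l-1)}{2J}$ shows that, up to absolute constants,
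$$\lambda_lb_l^2\asymp\frac{\sqrt{1-\lambda_l^2}}J+\frac1{J^2},\qquad l>l_0.\tag{10}$$
In particular $c/J^2\le b_l^2\le C/l$ for $l>l_0$. Fix $l_0$ so that $b_l^2\le1/32$ for these $l$. Put $\kappa=\sqrt{200\log J}$, so that $e^{\kappa^2}\le K^{O(1)}$, and define
$$\|G\|=\max_{|u|\le\kappa,\ 0\le\lambda\le1}|G(u,\lambda)|,\qquad\Delta_l(u)=\frac{(|u|-\kappa)_+}{b_l},\qquad I_l(y)=\{u:\Delta_l(u)\le y\}.$$

*Step 2: growth outside $[-\kappa,\kappa]$.* We claim that every heat polynomial (2) satisfies
$$|G_l(u)|\le K^{O(1)}\|G\|\,e^{\Delta_l(u)^2/8}\qquad\text{for all }l\text{ and }u\in\mathbb R.\tag{11}$$
Assume $\|G\|=1$, and note that $G(u,-\lambda)=G(-u,\lambda)$. For $|u|\le\kappa$, the polynomial $G(u,\cdot)$ is therefore bounded by $1$ on $[-1,1]$. By Markov's inequality, $\partial_uG(u,\cdot)$ is bounded there by $t^2$.

By Bernstein's lemma, a polynomial of degree at most $t$ that is bounded by $1$ on $[-1,1]$ is bounded by $|\lambda+\sqrt{\lambda^2-1}|^t$ at complex $\lambda$, where we take the root giving the larger modulus. This bound is at most $e^{t|\lambda|}$. It is also $e^{O(t/J)}$ whenever $|\lambda-\lambda_l|$ is at most a constant times the right-hand side of (10).

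First let $l=l_0$. Apply Cauchy's estimate to $G(0,\cdot)$ and $\partial_uG(0,\cdot)$ on the circle $|\lambda|=7\lambda_{l_0}=O(1/J)$. We have $|\mathrm{He}_n(0)|=(n-1)!!$ for even $n$ and $|\mathrm{He}_n'(0)|=n!!$ for odd $n$, and both are at least $\sqrt{n!/(n+1)}$. Hence $|\alpha_n|\lambda_{l_0}^n\sqrt{n!}\le K^{O(1)}7^{-n}$. By Cauchy–Schwarz and Mehler's formula,
$$\sum_n7^{-n}\frac{|\mathrm{He}_n(u)|}{\sqrt{n!}}\le2e^{u^2/16}.$$
Since $u^2\le2\kappa^2+2\Delta_{l_0}(u)^2$, this proves (11) for $l=l_0$.

Now let $l>l_0$. By symmetry, we may take $u=\kappa+h$ with $h\ge0$. Write $\mathsf N=\lambda\partial_\lambda$ and $Y=e^{-u^2/4}G$. Hermite's equation becomes
$$\partial_u^2Y=\big(u^2/4-1/2-\mathsf N\big)Y.$$
Set $\varrho=8b_l^2\le1/4$. Cauchy's estimate in the variable $\log\lambda$, on a disc of radius $\varrho$, together with (10), gives
$$|\mathsf N^jY(\kappa,\lambda_l)|+|\mathsf N^j\partial_uY(\kappa,\lambda_l)|\le K^{O(1)}\,j!\,\varrho^{-j},\qquad j\ge0.$$
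Solve the differential equation by Picard iteration from $u=\kappa$, in the finite-dimensional space of polynomials in $\lambda$. On $[\kappa,\kappa+h]$, the scalar coefficient is bounded by $\Lambda=(\kappa+h)^2/4$ and commutes with $\mathsf N$. Writing $j!=\mathbb E\,\mathcal E^j$ for a standard exponential variable $\mathcal E$, we obtain
$$\begin{aligned}|Y(\kappa+h,\lambda_l)|&\le K^{O(1)}(1+h)\sum_{n\ge0}\frac{h^{2n}}{(2n)!}\,\mathbb E\big(\Lambda+\mathcal E/\varrho\big)^n\\&\le K^{O(1)}(1+h)\,e^{h\sqrt\Lambda+h^2/(2\varrho)}.\end{aligned}$$
The last step uses $h\sqrt{\mathcal E/\varrho}\le\mathcal E/2+h^2/(2\varrho)$. Multiplying by $e^{u^2/4}$ gives
$$|G_l(u)|\le K^{O(1)}\exp\Big(\kappa^2+2h^2+\frac{h^2}{16b_l^2}\Big).$$
Since $h=b_l\Delta_l(u)$ and $b_l^2\le1/32$, this proves (11).

Below, we combine (11) with the tail estimate
$$\mathbb E\big[e^{Z^2/8};\,|Z|>y\big]\le2e^{-y^2/4}.\tag{12}$$

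*Step 3: oscillations control the norm.* Let $|u|\le\kappa$ and $\lambda\in[0,1]$, and take the least $l$ with $\lambda_l\ge\lambda$. Put $a=\lambda/\lambda_l$ and $b=\sqrt{1-a^2}\le b_l$. By (1), $G(u,\lambda)=\mathbb E\,G_l(au+bZ)$, and we have $\Delta_l(au+bZ)\le|Z|$.

By (11) and (12), there is $y_0=O(\sqrt{\log K})$ for which the event $|Z|>y_0$ contributes at most $\|G\|/2$. Hence every heat polynomial satisfies
$$\|G\|\le2\max_l\max_{I_l(y_0)}|G_l|.$$

Let $\mathrm{osc}(G)$ be the largest oscillation of any $G_l$ on $I_l(y_0)$. Apply the last bound to the heat polynomials $G^{(1)}=\lambda^{-1}\partial_uG$ and $G^{(2)}=\lambda^{-2}\partial_u^2G$. Markov's inequality and $\lambda_l\ge1/J$ give $\|G^{(1)}\|+\|G^{(2)}\|\le K^{O(1)}\mathrm{osc}(G)$. Hermite's equation reads $\partial_\lambda G=uG^{(1)}-\lambda G^{(2)}$. For $G\in\mathcal V$ we have $G(u,0)=0$, and therefore
$$\|G\|\le K^{O(1)}\,\mathrm{osc}(G).\tag{13}$$

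*Step 4: a continuous mixture on the $r$ levels.* Let $\psi(u)=(1-u^2/\kappa^2)_+$ and $\mathsf T_lg(u)=\mathbb E\,g(a_lu+b_lZ)$. The operators $\mathsf T_l$ are self-adjoint on $L^2(\varphi)$, and $\mathsf T_lG_l=G_{l-1}$ for $l>l_0$. Since $\kappa\ge1$,
$$\mathsf T_l\psi\ge\Big(1-\frac{a_l^2u^2+b_l^2}{\kappa^2}\Big)_+\ge\Big(1-\frac{b_l^2}{\kappa^2}\Big)\psi.\tag{14}$$
Put $\chi=1/(100J)$, $q_J=0$, and
$$q_l=(1-\chi)^{l-l_0+1}\prod_{l_0<i\le l}\Big(1-\frac{b_i^2}{\kappa^2}\Big),\qquad l_0\le l<J.$$
We have $\sum_{i>l_0}b_i^2\le2\log(1/\lambda_{l_0})\le2\log J$, so $q_l\ge0.98$ for $l<J$. Define
$$p_{l_0}=(1-q_{l_0}\psi)\varphi,\qquad p_l=(q_{l-1}\mathsf T_l\psi-q_l\psi)\varphi\quad(l>l_0).$$
Then $\chi\varphi\le p_{l_0}\le\varphi$, and by (14), $0.98\chi\,\varphi\mathsf T_l\psi\le p_l\le\varphi\mathsf T_l\psi$ for $l>l_0$. By self-adjointness, the following sum telescopes for every heat polynomial:
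$$\sum_l\int G_l\,p_l\,du=\int G_{l_0}\,\varphi\,du=\alpha_0.\tag{15}$$
In particular, $\pi_l=\int p_l\,du$ defines a probability vector. If $r=1$, then $\pi_J=1$. Otherwise, $\pi_J\ge0.98(1-\kappa^{-2})\ge0.97$.

For $l>l_0$, self-adjointness also gives
$$\varphi(u)\mathsf T_l\psi(u)=\int_{-\kappa}^\kappa\psi(v)\varphi(v)\,\frac1{b_l}\,\varphi\Big(\frac{u-a_lv}{b_l}\Big)\,dv.$$
Since $\Delta_l(a_lv+b_lZ)\le|Z|$ for $|v|\le\kappa$, (12) implies
$$\int_{\Delta_l>y}e^{\Delta_l^2/8}\,p_l\,du\le2e^{-y^2/4}.\tag{16}$$
For a lower bound, restrict $v$ to a subinterval of $[-\kappa,\kappa]$ of length $b_l$ containing the point nearest to $u$. On this subinterval, $|u-a_lv|\le b_l(\Delta_l(u)+1+\kappa)$, and the integral of $\psi\varphi$ is at least $\varphi(\kappa)b_l^2/(2\kappa)$. Thus
$$p_l(u)\ge K^{-O(1)}e^{-\Delta_l(u)^2}.\tag{17}$$
Both (16) and (17) also hold for $l=l_0$, because $\chi\varphi\le p_{l_0}\le\varphi$.

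*Step 5: truncation.* Let $y_1\ge y_0$ and $I_l=I_l(y_1)$. For $G\in\mathcal V$, write $M_l=\max_{I_l}G_l$. By (15),
$$\sum_l\pi_lM_l=\sum_l\int(M_l-G_l)\,p_l\,du.$$
The integrands are nonnegative on $I_l$. For some $l$, the polynomial $M_l-G_l$ takes a value of at least $\mathrm{osc}(G)$ on $I_l(y_0)$. By Markov's inequality, its Lebesgue integral over that interval is at least $c\,\mathrm{osc}(G)/t^2$. By (13) and (17), the intervals $I_l$ therefore contribute at least $K^{-C_2}\|G\|$, where $C_2$ does not depend on $y_1$.

Outside $I_l$, (11) bounds both $|M_l|$ and $|G_l|$ by $K^{O(1)}\|G\|e^{\Delta_l^2/8}$. By (16), these regions contribute at most $K^{O(1)}e^{-y_1^2/4}\|G\|$ in absolute value. A suitable $y_1=O(\sqrt{\log K})$ thus gives
$$\sum_l\pi_lM_l\ge\tfrac12K^{-C_2}\|G\|.$$
For this choice, (11) also gives $|G|_\infty\le K^{O(1)}\|G\|$, and (3) follows. ∎
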